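# Lower bound on the convergence rate of diffusion schemes: signed fluids, fixed wiring and limited cancellation

Claude

*Autonomous unpublished manuscript*

## Abstract

Let $\mathbf P$ be $d$ times a transition matrix with $L$ links. The D-iteration solves $X=\mathbf PX+B$ to relative $L_1$ error $d^m$ with $mL$ link operations. We show that, on random regular graphs of degree $D$, precomputation and negative fluids together can multiply this exponent by at most a constant.

The bound covers every scheme, linear or not, whose wiring is independent of $B$ and whose growth factor (a measure of cancellation) is at most $D^r$. Fix $d,m,r$, and let $D$ be large but at most a small power of the dimension. With high probability, every such scheme with at most $mL$ wires has mean error on unit vectors greater than $\frac13d^{\,4qm+2q+1}$, where $q=\lfloor r\rfloor+1$. For symmetric matrices, the same holds with $8$ in place of $4$.

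**Keywords:** linear systems, D-iteration, convergence rate, lower bound, cancellation, random graphs.

## 1. Introduction

A large sparse linear system often has to be solved for many right-hand sides. One may then spend much time on the matrix alone, to prepare an ordering, a preconditioner or a hierarchy of coarse problems. It is natural to ask how much this preparation can save on each solve.

We study this question for the equation
$$X=\mathbf PX+B,\qquad \mathbf P=d\,\mathbf P_s,$$
where $0<d<1$ and $\mathbf P_s$ is a transition matrix with $L$ links. Hong, Mathieu and Burnside [1] bound the relative $L_1$ error of the D-iteration by $d^{\lfloor l/L\rfloor}$ after $l$ uses of a link. Better diffusion sequences are sought in [2, 3]. Cancellation between positive and negative fluids is exploited in [4], and classical accelerations such as the Chebyshev iteration also rely on subtraction.

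Known lower bounds address different models. Dereziński, Epperly and Meyer [5] obtain bounds of optimal order when the matrix is accessed only through matrix-vector products, which excludes precomputation on its entries. For shortest paths and other semiring problems, [6, 7, 8] treat algorithms that relax one given link at a time.

Arbitrary precomputation leads to circuit complexity. Bounds for monotone circuits [9, 10] exclude cancellation. Morgenstern's determinant bound [11] allows it, but here $|\det(\mathbf I-\mathbf P)^{-1}|\le(1-d)^{-N}$ in dimension $N$, so this bound is below $L$ when the degree is large. Counting circuits stops at order $L$, since $L$ links describe the matrix.

In this paper, we prove that order $L\log(1/\varepsilon)/\log(1/d)$ operations are necessary for a small fixed error $\varepsilon$, on sufficiently large random regular graphs of large degree. We assume that the wiring of the computation is independent of $B$ and that its growth factor is at most a fixed power of the degree. We know of no earlier bound of this order that allows both precomputation and cancellation.

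The difficulty is that a variable may hold the sum of fluids from unrelated parts of the graph, to be separated later by subtraction. One operation may then serve many links. We show that the links traversed during a time window can nevertheless be recovered, up to a short list, from a short description of that window. A random graph has no short description, so a window of $n$ operations advances the fluid along at most about $n$ links. The counting argument can thus be repeated in every window. We conclude with a waiting-time argument on separated links, adapted from Eppstein [6].

Section 2 defines the schemes and the matrices. Section 3 relates the walks of the graph to the paths of a scheme. Section 4 bounds the number of links of a time window, and Section 5 derives the bound on the convergence speed.

## 2. General framework

Our notation is as follows:

- $\Omega=\{1,\dots,N\}$ is the set of nodes, and $\mathbf 1_s$ is the unit vector of node $s$;
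- $|X|$ is the $L_1$ norm;
- $\mathbf G=(\mathbf I-\mathbf P)^{-1}=\sum_{k\ge0}\mathbf P^k$, so that $|\mathbf G\mathbf 1_s|=1/(1-d)$.

### 2.1 Schemes

Consider a finite acyclic directed graph, whose vertices are called *gates* and whose arcs are called *wires*. It has $N$ input gates without incoming wires, and $N$ other gates, the outputs, without outgoing wires. Each wire $w$ has a gain $\gamma_w>0$. The graph and the gains may depend on $\mathbf P$ in any way, but not on $B$.

**Definition 1.** A *scheme* on this graph assigns, for each $B$, a value $y_g$ to every gate. Input $s$ has value $B_s$, and every other gate $g'$ satisfies
$$|y_{g'}|\le\sum_{w=(g,g')}\gamma_w|y_g|. \tag{1}$$
The vector of output values is denoted by $Y(B)$.

Let $W_{ts}$ be the sum, over the paths from input $s$ to output $t$, of the product of the gains. By induction, (1) gives
$$|Y_t(\mathbf 1_s)|\le W_{ts}. \tag{2}$$
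The *growth* and the *error* of the scheme are
$$\Lambda=\frac{1-d}{N}\sum_{s,t}W_{ts},\qquad \mathrm{err}=\frac{1-d}{N}\sum_s|Y(\mathbf 1_s)-\mathbf G\mathbf 1_s|.$$
The error is a mean, so it is at most the worst relative error over $B\ge0$.

**Remark 1.** Every linear straight-line program is a scheme, with the absolute values of its coefficients as gains. Then $W$ is the matrix computed when all signs are dropped, as in the usual rounding error bounds, and $\Lambda$ measures the cancellation.

The coefficients may also depend on $B$. For instance, take $n$ steps from zero of
$$X_{i+1}=\alpha_i(\mathbf PX_i+B)+\alpha_i'X_i+\alpha_i''X_{i-1},$$
with adaptive coefficients of absolute value at most $C$, where $C\ge1$. The growth is at most $(4C)^n$, whatever the size and the degree of the graph.

**Remark 2.** The D-iteration with a predefined sequence is a scheme. Each diffusion is a gate, wired to the output of its node and to the next diffusion of each out-neighbour. Each input is wired to the first diffusion of its node. By [1], $n$ cyclic sweeps give error at most $d^n$, with at most $n(L+N)+N$ wires and growth at most $1$.

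An adaptive rule such as MAX or COST, run on a uniform $B$, also gives a scheme once its sequence is frozen. By linearity and positivity, the error of that scheme is the relative error of the run.

### 2.2 Random matrices

We consider two cases, indexed by $\chi$:

- $\chi=1$ (directed): $\pi_1,\dots,\pi_D$ are independent uniform permutations of $\Omega$;
- $\chi=2$ (symmetric): $D$ is even, $\pi_1,\dots,\pi_{D/2}$ are independent and uniform, and $\pi_{a+D/2}=\pi_a^{-1}$.

A *link* is a pair $(u,a)\in\mathcal E=\Omega\times\{1,\dots,D\}$. It has colour $a$ and goes from $u$ to $\pi_a(u)$. We set $L=ND$. The entry $(v,u)$ of $\mathbf P_s$ is the number of links from $u$ to $v$, divided by $D$. This matrix is doubly stochastic.

A link is *primary* if $a\le D/\chi$. Distances are taken in the undirected multigraph $\Gamma$ that has one edge for each primary link. Each edge of $\Gamma$ carries $\chi$ links.

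A *walk* of length $k$ is a sequence $(e_1,\dots,e_k)$ of consecutive links. Fractions of walks refer to the uniform measure on the $ND^k$ walks.

### 2.3 Parameters

We fix $d\in(0,1)$, $m>0$ and $r\ge0$, and consider schemes with at most $mL$ wires and growth at most $D^r$. Set
$$q=\lfloor r\rfloor+1,\quad \eta=\frac{q-r}{4},\quad \sigma=\Big\lceil\frac q\eta\Big\rceil,\quad h=\lceil2\chi m\rceil,\quad \delta=\frac1{100h},\quad \beta=\frac{\delta}{8m+28}.$$
We also fix a length $k\ge2qh+1$, and set
$$\theta=D^{-r-\eta},\qquad R=D^{k+q+3},\qquad V=(2D)^{k+1}.$$
The ball of radius $k$ around $s$ is denoted by $\mathcal O(s)$. It has at most $V$ nodes.

We assume $D_0\le D\le N^c$, where $D_0$ is large enough and $c>0$ is small enough in terms of $d,m,r,k$. The notation $o(\cdot)$ refers to $D\to\infty$, uniformly in $N$ and in the scheme. "With high probability" refers to $N\to\infty$.

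**Property 1.** *With high probability:*

*(a) the ball of radius $7\sigma k$ around $s$ induces a tree, for all but $N/D$ nodes $s$;*

*(b) for all $f,f'\in[0,1]^\Omega$ with means $\bar f,\bar f'$, and all $n\ge1$,*
$$\Big|\tfrac1N f'^{\,T}\mathbf P_s^nf-\bar f\bar f'\Big|\le\sqrt{2/D}.$$

*Proof.* (a) Exploring a ball reveals $D^{O(1)}$ values of the permutations. Each falls on a node already seen with probability at most $D^{O(1)}/N$. For small $c$, Markov's inequality gives the claim.

(b) Let $D'=D/\chi$ and $U,U'\subset\Omega$. By Hoeffding's bound for sampling without replacement [12], the sum $\sum_{a\le D'}|\pi_a(U)\cap U'|$ differs from its mean by more than $N\sqrt{D'}$ with probability at most $2\exp(-2N)$. There are $4^N$ pairs $(U,U')$. This proves the case $n=1$ for indicator vectors, after averaging with the transpose if $\chi=2$. Bilinearity extends it to $[0,1]^\Omega$. For $n>1$, replace $f$ by $\mathbf P_s^{n-1}f$. ∎

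A walk of length $k$ is *plain* if its first node satisfies (a) and it visits no node twice. A plain walk is the unique shortest path between its ends. Under Property 1, all but a fraction $(k+1)/D$ of the walks are plain.

A walk of length $k$ from $s$ to $t$ is *served* if
$$W_{ts}\ge\tfrac1{10}(d/D)^k.$$
Our aim is to show that many plain walks are not served.

## 3. Application to walks

In this section, we fix a graph satisfying Property 1 and a scheme. If $W=0$, no walk is served, so we assume $W\ne0$. We delete the gates and wires that lie on no input-output path.

We order the gates topologically and number the wires in the order of their heads. The numbers then increase along every path.

### 3.1 Trajectories

A *trajectory* is a path from an input $S$ to an output $T$. Let $\mu$ be the probability on trajectories that is proportional to the product of the gains.

The measure $\mu$ is a Markov chain. Indeed, let $Z_g$ be the total gain of the paths from $g$ to the outputs. A trajectory at $g$ takes the wire $w=(g,g')$ with probability $p(w)=\gamma_wZ_{g'}/Z_g$. We denote by $b_g$ the law of $T$ for the chain started at $g$.

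A node $s$ *fits* the gate $g$ if $b_g(\mathcal O(s))\ge\theta$. A wire is *near* $s$ if $s$ fits its head. Since $\sum_sb_g(\mathcal O(s))\le V$, each wire is near at most $V/\theta$ nodes.

### 3.2 Labels

We use two known results.

- Lovász [13]: suppose that each point lies in at most $V$ sets of a finite family, and that some probability gives mass at least $\theta$ to each set. Then there is a set of at most $(1+\ln V)/\theta$ points that meets all the sets.
- Althöfer et al. [14]: a graph on $n$ vertices has a subgraph with at most $2n^{1+1/\sigma}$ edges, in which the ends of each original edge are at distance at most $2\sigma+1$.

**Lemma 1.** *One can attach to each wire at most $D^{q-2\eta}$ links, called its labels, with the following property. Let $(e_1,\dots,e_k)$ be a plain walk from $s$ to $t$. Every trajectory from $s$ to $t$ whose wires are all near $s$ contains wires $w_1\le\dots\le w_k$ such that $e_j$ is a label of $w_j$ for all $j$.*

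*Proof.* We first give each gate a list of nodes. The list of an input or an output is its own node. The list of any other gate $g$ is a set of at most $\Delta=(1+\ln V)/\theta$ nodes that meets $\mathcal O(s)$ whenever $s$ fits $g$.

For a wire $w=(g,g')$, take the union of the lists of $g$ and $g'$, and join two of its nodes when their distance in $\Gamma$ is at most $2k$. Apply the second result to this graph. For each edge retained, fix a shortest path of $\Gamma$ between its ends. The labels of $w$ are the links carried by these paths.

There are at most $8k(2\Delta)^{1+1/\sigma}$ labels. This is at most $D^{q-2\eta}$ for large $D$, because
$$(r+\eta)(1+1/\sigma)<r+2\eta=q-2\eta.$$

Now take a walk and a trajectory as in the statement. In the list of each gate of the trajectory, choose a node of $\mathcal O(s)$. The first choice is $s$ and the last is $t$. Two consecutive choices are at distance at most $2k$. They are therefore connected in $\Gamma$ by at most $6\sigma k$ edges, whose links are labels of the wire between the two gates.

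Concatenating these connections gives a route from $s$ to $t$ inside the ball of radius $7\sigma k$ around $s$, which is a tree. The route must cross every edge of the plain walk, and the first crossings occur in order. We let $w_j$ be the wire responsible for the first crossing of the edge of $e_j$. ∎

### 3.3 Rounded transitions

Let $\hat p(w)$ be $p(w)$ rounded down to a multiple of $R^{-3}$. Consider the paths of at most $R$ wires that start at the head of $w$ and have $w'$ as last wire. Let $\hat K(w,w')$ be the sum, over these paths, of the product of the $\hat p$. We write
$$w\rightsquigarrow w'\quad\text{if}\quad w=w'\ \text{ or }\ \hat K(w,w')\ge R^{-3}.$$

**Lemma 2.** *Each wire has at most $R^4+1$ successors for $\rightsquigarrow$. Moreover, there is a family $\mathcal R_n$ of at most $(4nR^3)^n$ relations on $\{1,\dots,n\}$, depending only on $n$ and $R$, which contains the restriction of $\rightsquigarrow$ to any $n$ consecutive wires.*

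*Proof.* The first claim follows from $\sum_{w'}\hat K(w,w')\le R$.

The paths counted in $\hat K(w,w')$ use only wires numbered between $w$ and $w'$. The restriction to an interval of $n$ wires is therefore determined by three data:

- which consecutive wires have the same head (at most $2^n$ choices);
- for each wire, an earlier wire of the interval that enters its tail, or the absence of such a wire (at most $n^n$ choices);
- the values of $\hat p$ (at most $(2R^3)^n$ choices). ∎

**Definition 2.** A plain walk is *traced* if there are wires $w_1\le\dots\le w_k$ such that $e_j$ is a label of $w_j$ for all $j$, and $w_i\rightsquigarrow w_j$ for all $i\le j$. We fix one such choice for each traced walk.

**Lemma 3.** *The fraction of walks that are plain, served and not traced is $o(1)$.*

*Proof.* Call a node *light* if at most $R$ wires are near it. The mean number of wires near a node is at most $mDV/\theta=o(R)$. Hence all but a fraction $o(1)$ of the nodes are light.

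Call a trajectory *bad* if $S$ is light, $T\in\mathcal O(S)$, and one of the following holds:

1. it uses a wire that is not near $S$;
2. it uses a wire near $S$ with $p(w)<R^{-2}$;
3. neither of these occurs, but it uses a wire $w$ and later a wire $w'$ for which $w\rightsquigarrow w'$ fails.

For the first case, stop the chain at the first gate that $S$ does not fit. From there, the probability of $T\in\mathcal O(S)$ is less than $\theta$. So this case has probability at most $\theta$.

For the other cases, condition on a light $S$. The second case has probability at most $R\cdot R^{-2}$.

In the third case, the trajectory has at most $R$ wires, each with $\hat p\ge(1-1/R)p$. On any of its subpaths, the product of the $p$ is thus at most $4$ times the product of the $\hat p$. A given pair $(w,w')$ therefore contributes at most $4\hat K(w,w')<4R^{-3}$, and there are at most $R^2$ pairs. In total,
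$$\mu(\text{bad})\le\theta+5/R=o(D^{-r}).$$

Suppose that a plain walk from a light node $s$ to a node $t$ is not traced. By Lemma 1, all trajectories from $s$ to $t$ are bad. If the walk is also served, these trajectories have probability
$$\frac{(1-d)W_{ts}}{N\Lambda}\ge\frac{(1-d)d^k}{10D^r}\cdot\frac1{ND^k}.$$
Distinct plain walks have distinct pairs of ends. The fraction of such walks is therefore $O(D^r\mu(\text{bad}))=o(1)$. ∎

## 4. Links of a time window

A wire may have many labels, so Lemma 3 alone gives no useful bound on the number of wires. We now use the randomness of the graph to remove this multiplicity.

### 4.1 Codes

A *code of size $n$* consists of a relation $\rightsquigarrow$ in $\mathcal R_n$ and two tables
$$A_1\subset\Omega\times\mathcal E,\qquad A_2\subset\mathcal E\times\{1,\dots,n\},\qquad |A_1|,|A_2|\le\beta L.$$
It *describes* the set $\mathcal S$ of pairs $(u,v)\in\Omega^2$ for which there exist $z,z',w,w'$ with
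$$(u,z),(v,z')\in A_1,\qquad (z,w),(z',w')\in A_2,\qquad w\rightsquigarrow w'.$$
Neither the set of codes nor the sets they describe depend on the permutations. A link from $u$ to $v$ *lies in* $\mathcal S$ if $(u,v)\in\mathcal S$.

**Lemma 4.** *With high probability, the following holds for all $n\le mL$. If a code of size $n$ describes a set $\mathcal S$ with $|\mathcal S|\le NR^{10}$, then at most $\chi(n+\delta L/2)$ links lie in $\mathcal S$.*

*Proof.* Fix such a code and set $\nu=\lceil n+\delta L/2\rceil$. If the conclusion fails, at least $\nu$ primary links lie in the union of $\mathcal S$ and its transpose. Hence $\nu$ equations $\pi_a(u)=v$ with $a\le D/\chi$ hold, among at most $2LR^{10}$ candidates.

Since $N(N-1)\cdots(N-j+1)\ge(N/3)^j$ for $j\le N$, any $\nu$ distinct such equations hold together with probability at most $(3/N)^\nu$. For small $c$ and large $N$, the probability of failure is at most
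$$\binom{2LR^{10}}{\nu}\Big(\frac3N\Big)^{\nu}\le\Big(\frac{36R^{10}}{\delta N}\Big)^{\nu}\le N^{-(1-\beta)(n+\delta L/2)}.$$

Under the same conditions, $|\mathcal R_n|\le N^{(1+\beta)n}$, and each table can be chosen in at most $N^{3\beta L}$ ways. The union bound over the codes of size $n$ gives a power of $N$ with exponent
$$(1+\beta)n+6\beta L-(1-\beta)\Big(n+\frac{\delta L}2\Big)\le(2m+7)\beta L-\frac{\delta L}2=-\frac{\delta L}4.$$
The sum over $n\le mL$ tends to zero. ∎

From now on, the graph satisfies Property 1 and the conclusion of Lemma 4. The rest of the argument then applies to all schemes simultaneously.

### 4.2 Windows

For $1\le x\le\lceil m/\delta\rceil$, *block* $x$ consists of the wires numbered in $((x-1)\delta L,\,x\delta L]$. The *window* $[x,y]$ is the union of the blocks $x,\dots,y$. The number of windows is bounded independently of $D$ and $N$.

Let $\zeta=D^{-\eta/2}$ and $q<j\le k-q$. Say that a walk *crosses position $j$ in the window $I$* if it is traced and $w_{j-q},w_{j+q}\in I$. Let $E_j(I)$ be the set of links $e$ such that at least a fraction $\zeta$ of the walks with $e_j=e$ cross position $j$ in $I$. This set increases with $I$.

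**Lemma 5.** $|E_j([x,y])|\le\chi\,(y-x+2)\,\delta L$.

*Proof.* Let $I=[x,y]$ contain $n$ wires, so that $n\le(y-x+1)\delta L+1$. We may assume $n\ge1$. Draw two independent sets of links $Z^-$ and $Z^+$, each containing every link independently with probability $D^{\eta-q}$.

Say that $e\in E_j(I)$ is *caught* if some walk that crosses position $j$ in $I$ satisfies
$$e_{j-q}\in Z^-,\qquad e_j=e,\qquad e_{j+q}\in Z^+.$$

Given $e_j=e$, the $q$ preceding and the $q$ following colours are independent and uniform. At least $\zeta D^{2q}$ choices of these colours therefore occur among the crossing walks. These walks are plain and the neighbourhood of $e$ is a tree, so distinct choices give distinct pairs $(e_{j-q},e_{j+q})$.

The pairs form a bipartite graph with at most $D^q$ vertices on each side and at least $\zeta D^{2q}$ edges. At least $\zeta D^q/2$ of its left vertices have degree at least $\zeta D^q/2$. Expose $Z^-$ to find one of them, and then $Z^+$ to find one of its neighbours. This shows that $e$ is caught except with probability at most $2\exp(-D^{\eta/2}/2)=o(1)$.

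We now define two tables:

- $A_1$ contains $(u,z)$ if $z\in Z^-$ is the first link of a walk of length $q$ ending at $u$, or if $z\in Z^+$ is the last link of a walk of length $q$ starting at $u$;
- $A_2$ contains $(z,w)$ if $z\in Z^-\cup Z^+$ is a label of the wire $w\in I$.

Their expected sizes are at most $2LD^{\eta-1}$ and $2mLD^{-\eta}$, and both are $o(L)$. By Markov's inequality, we can choose $Z^\pm$ so that both tables have size at most $\beta L$ and all but $\delta L/4$ links of $E_j(I)$ are caught.

Together with the restriction of $\rightsquigarrow$ to $I$, the tables form a code of size $n$. By Definition 2, every caught link lies in the set $\mathcal S$ that it describes. A wire has at most $D^q$ labels, and a link occurs in at most $2D^{q-1}$ pairs of $A_1$. Thus
$$|\mathcal S|\le n(R^4+1)\big(2D^{2q-1}\big)^2\le NR^{10}.$$
Lemma 4 gives $|E_j(I)|\le\chi(n+\delta L/2)+\delta L/4$, which implies the claim. ∎

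## 5. Convergence speed

### 5.1 General result

**Theorem 1 (Unserved walks).** *Under the assumptions of Section 2.3, with high probability, for every scheme with at most $mL$ wires and growth at most $D^r$, at least a fraction $0.45$ of the walks of length $k$ are plain and not served.*

*Proof.* By Lemma 3, it suffices to show that the fraction of traced walks is at most $0.54+o(1)$.

Consider the positions $j_i=(2i-1)q+1$ for $1\le i\le h$. For any walk, set $x_0=1$ and
$$x_i=\min\{\,y\ge x_{i-1}:\ e_{j_i}\in E_{j_i}([x_{i-1},y])\,\}.$$
If there is no such block $y$, then $x_i$ and all later values are infinite.

*Almost every traced walk has $x_h<\infty$.* For a traced walk, let $y_i$ be the block of $w_{2iq+1}$, for $0\le i\le h$. The walk crosses position $j_i$ in $[y_{i-1},y_i]$.

For fixed $i$ and $I$, the fraction of walks that cross position $j_i$ in $I$ while $e_{j_i}\notin E_{j_i}(I)$ is at most $\zeta$. Sum this over the boundedly many pairs $(i,I)$. Apart from a fraction $o(1)$ of all walks, a traced walk therefore satisfies $e_{j_i}\in E_{j_i}([y_{i-1},y_i])$ for every $i$. Since $E_j(I)$ increases with $I$, induction then gives $x_i\le y_i$.

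*The links $e_{j_i}$ may be treated as independent.* Let $E^1,\dots,E^h$ be sets of links, and take a uniform walk. Define $f(v)$ as $N$ times the probability that $e_{j_1}\in E^1,\dots,e_{j_i}\in E^i$ and that $e_{j_i}$ ends at $v$. Define $f'(u)$ as the fraction of the links leaving $u$ that belong to $E^{i+1}$.

Both vectors lie in $[0,1]^\Omega$, and $2q-1\ge1$ steps separate $e_{j_i}$ from $e_{j_{i+1}}$. Applying Property 1(b) for each $i$ gives
$$\Big|\Pr(e_{j_i}\in E^i\text{ for all }i)-\prod_{i=1}^h\frac{|E^i|}{L}\Big|\le h\sqrt{2/D}.$$
The event $x_h<\infty$ is a disjoint union of boundedly many such product events, one for each value of $(x_1,\dots,x_h)$. Its probability thus changes by $o(1)$ if the $e_{j_i}$ are replaced by independent uniform links.

*Waiting times.* For independent links, set $\xi_i=\chi\delta(x_i-x_{i-1}+2)$, with $\xi_i=\infty$ if $x_i=\infty$. By Lemma 5,
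$$\Pr(\xi_i\le u\mid e_{j_1},\dots,e_{j_{i-1}})\le u\qquad\text{for all }u\ge0.$$
Hence $\sum_i\xi_i$ stochastically dominates a sum of $h$ independent uniform variables on $[0,1]$. On the other hand, if $x_h<\infty$, then
$$\sum_{i=1}^h\xi_i=\chi\delta(x_h-1+2h)\le\chi m+4h\delta\le\frac h2+0.04.$$
The sum of the uniform variables has median $h/2$ and density at most $1$. So $x_h<\infty$ has probability at most $0.54$. ∎

**Theorem 2 (Convergence speed).** *Fix $0<d<1$, $m>0$ and $r\ge0$, and set $q=\lfloor r\rfloor+1$. There are $D_0$ and $c>0$ such that the following holds with high probability for the random matrix of Section 2.2, when $D_0\le D\le N^c$. Every scheme with at most $mL$ wires and growth at most $D^r$ satisfies*
$$\mathrm{err}>\tfrac13\,d^{\,4\chi qm+2q+1}.$$

*Proof.* Let $k_0=2qh+1$, and choose $K$ with $d^{K+1}\le d^{k_0}/10$. We choose $D_0$ and $c$ so that Theorem 1 applies to each of the lengths $k_0,\dots,K$.

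Take a plain walk of length $k$ from $s$ to $t$ that is not served. We have $\mathbf G_{ts}\ge(d/D)^k$, so (2) gives
$$|Y_t(\mathbf 1_s)-\mathbf G_{ts}|\ge0.9\,(d/D)^k.$$
Plain walks are unique shortest paths, so no pair $(s,t)$ is counted twice, even across different lengths. Therefore
$$\mathrm{err}\ge\frac{1-d}{N}\sum_{k=k_0}^{K}0.45\,ND^k\cdot0.9\Big(\frac dD\Big)^k=0.405\,(d^{k_0}-d^{K+1})>\frac{d^{k_0}}3.$$
Finally, $k_0\le4\chi qm+2q+1$. ∎

### 5.2 Case $r<1$

Fix $r<1$ and $0<\varepsilon<d^3/3$, and let $D$ be in the range of Theorem 2, with $D_0$ and $c$ now depending on $d,\varepsilon,r$. Let $l^*$ be the least number of wires of a scheme with growth at most $D^r$ and error at most $\varepsilon$. By Theorem 2 and Remark 2, with high probability,
$$\frac{L}{4\chi}\left(\frac{\log(1/(3\varepsilon))}{\log(1/d)}-3\right)<l^*\le(L+N)\left\lceil\frac{\log(1/\varepsilon)}{\log(1/d)}\right\rceil+N.$$

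The exponent of [1] is thus within a factor $4$ of the best possible on the directed matrices, and within a factor $8$ on the symmetric ones. The symmetric systems are positive definite, yet no scheme of this class achieves a square-root acceleration on them in the $L_1$ norm.

Taking $D$ constant gives bounded-degree examples against any prescribed constant growth. Taking $D$ of order $N^c$ gives examples against all schemes of growth $N^{o(1)}$.

**Remark 3.** Both restrictions are needed in Theorem 2. If the wiring may depend on $B$, local diffusions from $\mathbf 1_s$ reach error $d^n$ in $O(D^n)$ operations, whatever $N$ is. If growth $N$ is allowed, a single gate holding $|B|$, wired to all outputs with gain $1/(1-d)$, lets the exact solution satisfy (1) with $2N$ wires.

**Remark 4.** Large degree and large girth cannot replace randomness in Theorem 2. Suppose that the graph is an $M$-fold cover of a smaller graph of large girth. Sum the $|B_u|$ over each fibre, and perform $n$ Jacobi steps on the smaller graph. The result at a node bounds the entries of $\sum_{i\le n}\mathbf P^iB$ on its fibre. This gives a scheme in the sense of Definition 1, with at most $2N+n(L+N)/M$ wires, growth at most $M$ and error $d^{n+1}$.

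## 6. Conclusion

For fixed damping and accuracy, on sufficiently large random regular graphs of large degree, the convergence exponent of the D-iteration is optimal up to a constant among schemes with fixed wiring and growth polynomial in the degree. This holds in spite of precomputation, negative fluids and non-linear operations.

We have not determined the best constant, nor whether it must increase with $r$. The examples of Remarks 3 and 4 use the full freedom of Definition 1, and it remains open whether the growth restriction can be dropped for linear schemes with fixed coefficients.
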